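\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathds{1}}
\newcommand{\y}{\mathrm{y}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Network Identification from the Steady-States of a Single Node for Two Classes of Nonlinear Diffusively-Coupled Networks}
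\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steady-state methods for network identification usually actuate and measure every agent, and a single node of a linear network reveals only one number. We show that one node is enough for two classes of connected, undirected nonlinear networks. The first has agents with a logarithmic inverse characteristic, such as $\tanh$ neurons, and algebraic controllers. The second has linear agents with finite positive dc gain and controllers that are algebraic in exponentials, such as $\sin$ or $\tanh$. In each class, the exact steady-state response of one node to small constant inputs at that node determines the graph, all agent characteristics and all controllers, up to merging agents along a balanced partition. This ambiguity cannot be removed. No genericity is assumed, and the number of agents and the individual nonlinearities are unknown. In the first class the sensor may be placed at any node. We also count experiments when the nonlinearities are known and no agents can be merged. If all $n$ outputs are measured, $n-1$ experiments at one actuator suffice. With one sensor, identical globally increasing nonlinearities and at most $m$ edges, $m+1$ experiments suffice and $m$ are necessary.
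\end{abstract}

\section{Introduction}
The interaction topology of a multi-agent network is rarely open to inspection, so it has to be inferred from experiments. One of the simplest experiments applies a constant input, waits for the network to settle, and records the outputs \cite{Timme,SZ18,SZ}. It needs no model of the transients, which may be fast or non-smooth. For diffusively-coupled networks, Sharf and Zelazo \cite{SZ} turned this experiment into an algorithm that approximates the weighted graph on $n$ agents from about $n$ steady-states, provided that every agent is actuated and measured. They observed that nonlinearity might let a few actuators do the work of many, and reduced this possibility to a rank condition on the derivatives of the steady-state map \cite[Sec.~V-B]{SZ}. They left open when the condition holds, and they did not treat unmeasured agents.

For linear networks, unmeasured agents are a real obstruction. Steady-states at a set of terminals determine only the Kron reduction onto those terminals \cite{Dorfler}, which for one terminal is a single number. Recovering the interior requires many terminals and a special topology, as in the theory of circular planar networks \cite{Curtis} and its extension to nonlinear conductors \cite{Johnson}. Nonlinear Kron reduction is studied in \cite{Schaft}. Identifiability results for linear networks with few sensors rely on transient or frequency data instead \cite{Waarde,Hendrickx}.

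Nonlinearity is known to help. Vizuete and Hendrickx \cite{Vizuete} study the identifiability of edge functions on a known acyclic graph. The closest result to ours is due to Vanelli and Hendrickx \cite{Vanelli}. For a known directed graph and almost every known analytic node nonlinearity, they show that the weights are generically locally identifiable once every source component is excited and every sink component is measured. This does not settle any specific nonlinearity, nor does it exclude a distant solution or a different graph. Global uniqueness is known for feedforward neural networks with a known activation \cite{Fefferman,Vlacic}, and for recurrent ones observed through their dynamic input-output behavior \cite{Albertini}. Observation of one cell under generic interactions is studied in \cite{Joly}.

In this paper, we ask what can be learned from one scalar function, the steady-state output of one node as a function of the constant input at one node. We consider connected undirected networks of two types, defined in Section~\ref{sec.problem}. Type~A has logarithmic agents and algebraic controllers. Type~B has linear agents and exponential controllers. Only the type is assumed to be known, and the data are exact. Our contributions are the following:
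\begin{itemize}
\item[i)] For both types, the steady-states generated by one actuator satisfy no linear relations other than the equalities forced by a balanced partition. This settles the spanning question of \cite{SZ} for these networks, for every value of the parameters.
\item[ii)] Two networks of the same type have the same single-node response if and only if they become identical after merging along their coarsest balanced partitions. For Type~A the actuator and the sensor can be anywhere. For Type~B they must be at the same node.
\item[iii)] Suppose that the nonlinearities are known and that no agents can be merged. If all outputs are measured, one actuator needs no more experiments than $n$ actuators do. If one output is measured and the nonlinearities are identical and globally increasing, the number of experiments needed is the number of edges, up to one.
\end{itemize}

The main tool is Ax's theorem on functional transcendence \cite{Ax}. Combining it with a dimension count is a standard technique, see e.g.\ \cite{Zilber}. The additional ingredients here come from the diffusive structure. The coupling is invariant under a common shift of all outputs, and an edge between two synchronized agents carries no flow.

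Section~\ref{sec.prelim} recalls the model and the tools. Section~\ref{sec.problem} formulates the problem, and Section~\ref{sec.main} solves it. Section~\ref{sec.limits} examines the assumptions, Section~\ref{sec.count} counts experiments, and Section~\ref{sec.examples} gives examples.

\paragraph*{Notation}
As in \cite{SZ}, constant signals are written in an upright font. The vectors $\ee_i$ form the standard basis, $\one$ is the all-ones vector, and $\one_A$ is the indicator vector of a set $A$. For complex vectors, $c\cdot x=\sum_i c_ix_i$. Analytic functions are regarded as germs, at the origin unless stated otherwise, and are extended to small complex arguments. Transcendence degrees and algebraic independence are over $\C$.

\section{Preliminaries}\label{sec.prelim}
\subsection{Diffusively-Coupled Networks and Steady-States}
Let $\G=(\V,\EE)$ be a connected undirected graph on $n$ nodes. Node $i$ carries a dynamical agent with scalar input $u_i$ and scalar output $y_i$, and
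\begin{align}\label{eq.coupling}
u_i=\sum_{j}g_{ij}(y_j-y_i)+b_iw .
\end{align}
Here $w$ is a scalar exogenous input. The static controllers satisfy $g_{ji}(\zeta)=-g_{ij}(-\zeta)$, and $g_{ij}=0$ if $\{i,j\}\notin\EE$. Edge weights are absorbed into the functions $g_{ij}$.

Let $k_i$ be the steady-state input-output relation of agent $i$, and let $\phi_i=k_i^{-1}$. A steady-state output $\y$ for the constant input $\w$ satisfies
\begin{align}\label{eq.ss}
\phi_i(\y_i)=\sum_{j}g_{ij}(\y_j-\y_i)+b_i\w,\qquad i\in\V .
\end{align}
Passivity gives conditions under which the network converges to such a point \cite{Burger,SZ}. We assume that the steady-states can be measured and work only with \eqref{eq.ss}. Accordingly, a \emph{network} is the collection $\N=(\G,\phi,g,b)$, and identifying an agent means identifying $\phi_i$.

\subsection{Tools from Transcendence Theory}
\begin{defn}
An analytic germ $h(x)$ in one or more variables is \emph{algebraic} if $P(x,h(x))=0$ for some nonzero complex polynomial $P$. A germ in one variable $s$ is:
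\begin{enumerate}
\item[i)] \emph{logarithmic} if it is a finite sum $\sum_l\lambda_l\log a_l(s)$, where $\lambda_l\in\C$ and each $a_l$ is algebraic with $a_l(0)=1$;
\item[ii)] \emph{exponential} if it equals $h(e^{\lambda_1s},\ldots,e^{\lambda_ps})$, where $\lambda_l\in\C$ and $h$ is an algebraic germ at $(1,\ldots,1)$.
\end{enumerate}
\end{defn}
Each class is a vector space. Polynomials and $s/\sqrt{1+s^2}$ are algebraic. The functions $\artanh$, $\arctan$, $\arsinh$, $\arcsin$ and $\log(1+s)$ are logarithmic. Trigonometric polynomials, $\sinh(cs)$, $\tanh(cs)$ and $e^{cs}-1$ are exponential.

\begin{thm}[{Ax \cite[Theorem 3]{Ax}}]\label{thm.ax}
Let $\xi_1,\ldots,\xi_r$, $r\ge1$, be analytic germs in one variable that vanish at the origin and are linearly independent over $\Q$. Then
$$\trdeg\C(\xi_1,\ldots,\xi_r,e^{\xi_1},\ldots,e^{\xi_r})\ge r+1 .$$
\end{thm}

We also need two elementary facts, proved in Appendix~\ref{app.alg}.

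\begin{lem}\label{lem.alg}
Let $h$ be an algebraic germ at $x_0\in\C^p$, and let $\tau=(\tau_1,\ldots,\tau_p)$ be an analytic map germ with $\tau(0)=x_0$.
\begin{enumerate}
\item The germ $h\circ\tau$ is algebraic over the field $\C(\tau_1,\ldots,\tau_p)$.
\item If $\tau_1,\ldots,\tau_p$ are algebraically independent and $h\circ\tau=0$, then $h=0$.
\end{enumerate}
\end{lem}
By the first part, compositions of algebraic germs are algebraic. The components of an invertible algebraic map germ form a transcendence basis, so its inverse is algebraic too. Hence the implicit function theorem holds within the class of algebraic germs.

\section{Motivation and Problem Formulation}\label{sec.problem}
We work near an unforced equilibrium, placed at the origin.

\begin{assump}\label{as.reg}
The functions $\phi_i$ for $i\in\V$ and $g_{ij}$ for $\{i,j\}\in\EE$ are real analytic near the origin, vanish there, and have a positive derivative there. The vector $b$ is nonnegative and nonzero.
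\end{assump}

\begin{assump}\label{as.type}
The network is of one of the following types.
\begin{itemize}
\item \emph{Type A:} all $\phi_i$ are logarithmic and all $g_{ij}$ are algebraic.
\item \emph{Type B:} all $\phi_i$ are linear and all $g_{ij}$ are exponential.
\end{itemize}
\end{assump}
Different agents and different edges may have different functions. Linear controllers are allowed in Type~A.

Write $\mu_i=\phi_i'(0)$, and let $L$ be the Laplacian of $\G$ with weights $g_{ij}'(0)$. The matrix $\mathrm{diag}(\mu)+L$ is positive definite, so \eqref{eq.ss} has a unique analytic solution $\y(\w)$ with $\y(0)=0$. We call it the \emph{steady-state curve}. As $\G$ is connected, the vector $\y'(0)=(\mathrm{diag}(\mu)+L)^{-1}b$ has positive entries, so no coordinate of the curve is constant.

\begin{prob}\label{prob.main}
One node $a$ is actuated, i.e., $b=\ee_a$, and one node $o$ is measured. Given the type of the network and the \emph{response} $\w\mapsto\y_o(\w)$ for small $\w$, find the graph, the agents and the controllers.
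\end{prob}

One obstruction is clear. Agents that always have equal outputs act as one agent, and an edge between them is invisible. The next definition adapts the balanced partitions of \cite{Stewart} to \eqref{eq.ss}. For $B\subseteq\V$, let $g_{iB}=\sum_{j\in B}g_{ij}$.

\begin{defn}
A partition $\PP$ of $\V$ is \emph{balanced} if, for every cell $A$, the quantities
$$\phi_i/\mu_i,\qquad b_i/\mu_i,\qquad g_{iB}/\mu_i\quad(B\in\PP,\ B\ne A)$$
do not depend on $i\in A$. The \emph{quotient} $\N/\PP$ is the network whose nodes are the cells, with
$$\phi_A=\sum_{i\in A}\phi_i,\qquad b_A=\sum_{i\in A}b_i,\qquad g_{AB}=\sum_{i\in A}g_{iB}.$$
The network is \emph{reduced} if its only balanced partition is the partition into singletons.
\end{defn}
The quotient satisfies Assumption~\ref{as.reg} and has the same type as $\N$. For identical agents and linear controllers, balanced partitions are the almost equitable partitions that limit the controllability of linear consensus networks \cite{Zhang}.

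\begin{prop}\label{prop.quot}
Let Assumption~\ref{as.reg} hold, let $\PP$ be balanced, and let $\bar\y$ be the steady-state curve of $\N/\PP$. Then $\y_i=\bar\y_A$ for every $A\in\PP$ and $i\in A$.
\end{prop}
\begin{proof}
Let $\mu_A=\sum_{i\in A}\mu_i$. For $i\in A$ and $B\neq A$, balance gives
$$(\phi_i,b_i,g_{iB})=(\mu_i/\mu_A)(\phi_A,b_A,g_{AB}).$$
Assign the value $\bar\y_B$ to all nodes of each cell $B$. Edges inside a cell contribute nothing, so the $i$-th equation of \eqref{eq.ss} is $\mu_i/\mu_A$ times the $A$-th equation of the quotient. The claim follows from uniqueness of the curve.
\end{proof}

\section{Network Identification from a Single Node}\label{sec.main}
This section shows that Proposition~\ref{prop.quot} describes the only obstruction to solving Problem~\ref{prob.main}. Let $\PP_\star$ be the partition in which $i$ and $j$ share a cell exactly when the germs $\y_i(\cdot)$ and $\y_j(\cdot)$ are equal. Let $\Delta$ be the space of vectors that are constant on its cells. The curve lies in $\Delta$, and we claim that it is as free there as possible.

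\begin{thm}\label{thm.span}
Let Assumptions~\ref{as.reg} and \ref{as.type} hold. For Type~B, suppose also that the support of $b$ lies in one cell of $\PP_\star$, which is automatic if one node is actuated. Then:
\begin{enumerate}
\item The partition $\PP_\star$ is balanced. Hence, by Proposition~\ref{prop.quot}, it is the coarsest balanced partition.
\item The steady-states $\y(\w)$ span $\Delta$.
\item Let $D(y)$ be a polynomial in finitely many terms $\gamma(y_j-y_i)$, where the germs $\gamma$ are algebraic for Type~A and exponential for Type~B. If $D$ vanishes along the curve, then it vanishes on $\Delta$ near the origin.
\end{enumerate}
For Type~A, the input $\w$ and the distinct coordinates of $\y(\w)$ are even algebraically independent.
\end{thm}

The proof is given in Appendices~\ref{app.A} and \ref{app.B}. In both cases, Theorem~\ref{thm.ax} shows that a relation along the curve must persist on a larger set. For Type~A, this set is invariant under a common shift of the outputs, and shifting separates the singularities of different agents. For Type~B, the set is a linear space, and freedom at the actuated node spreads along the edges.

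We call $\N/\PP_\star$ the \emph{reduced form} of $\N$. By the first part of the theorem, it is determined by the data $(\G,\phi,g,b)$ alone, without solving \eqref{eq.ss}. We can now state the main result.

\begin{thm}\label{thm.main}
Let $\N$ and $\tilde\N$ be networks of the same type, with any numbers of agents, that satisfy Assumptions~\ref{as.reg} and \ref{as.type}. Let $b=\ee_a$ and $\tilde b=\ee_{\tilde a}$, and let $o$ and $\tilde o$ be the measured nodes. For Type~B, assume that $o=a$ and $\tilde o=\tilde a$. The following are equivalent:
\begin{enumerate}
\item $\y_o(\w)=\tilde\y_{\tilde o}(\w)$ for all small $\w$.
\item There is a bijection between the nodes of the two reduced forms that preserves all agents, all controllers, the actuated node and the measured node.
\end{enumerate}
\end{thm}
\begin{proof}
The second statement implies the first by Proposition~\ref{prop.quot}. Conversely, suppose that the responses agree. Join the two networks by a new edge $\{o,\tilde o\}$, with controller $\zeta$ for Type~A and $\sinh\zeta$ for Type~B. Drive both actuated nodes by the same input $\w$. The resulting network is connected and has the same type.

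The new edge carries no flow at $(\y(\w),\tilde\y(\w))$, so this is the steady-state curve of the joined network. Let $\hat\PP$ be its partition into equal coordinates. The nodes $o$ and $\tilde o$ share a cell, so for Type~B the input is supported in one cell. Theorem~\ref{thm.span} shows that $\hat\PP$ is balanced.

We claim that every cell meets both $\V$ and $\tilde\V$. This holds for the cell of $o$. Suppose that it holds for $A$, and that some edge joins $A$ to another cell $B$. By balance, every node of $A$ has a neighbor in $B$. The new edge lies inside a cell, so each edge from $A$ to $B$ belongs to one of the original networks. Thus $B$ meets both of them, and the claim follows by connectivity.

The cells of $\hat\PP$ therefore index the nodes of both reduced forms. Let $\theta_A$ be the sum of the slopes $\tilde\mu_i$ over $A\cap\tilde\V$, divided by the sum of the slopes $\mu_i$ over $A\cap\V$. Since $\hat\PP$ is balanced, the reduced forms satisfy
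$$\tilde\phi_A=\theta_A\phi_A,\qquad \tilde b_A=\theta_Ab_A,\qquad \tilde g_{AB}=\theta_Ag_{AB}.$$
For adjacent cells we have $g_{AB}'(0)=g_{BA}'(0)>0$, and likewise for $\tilde g$. Hence $\theta_A=\theta_B$, and $\theta$ is constant. Finally, $\sum_Ab_A=\sum_A\tilde b_A=1$ gives $\theta=1$.
\end{proof}

\begin{cor}\label{cor.reduced}
In the setting of Theorem~\ref{thm.main}, suppose that the responses agree and that $\N$ is reduced.
\begin{enumerate}
\item The network $\tilde\N$ has at least $n$ agents. If it has exactly $n$, then it is a relabeling of $\N$.
\item If all agents of both networks have the same function $\phi$, then $\tilde\N$ is a relabeling of $\N$.
\end{enumerate}
Moreover, a network with $b=\ee_a$ is reduced whenever, for every node $j$, the functions $g_{ij}/\mu_i$ are pairwise distinct as $i$ ranges over the neighbors of $j$.
\end{cor}
\begin{proof}
The reduced form of $\tilde\N$ is $\N$, which gives the first claim. In the second claim, $\phi=\tilde\phi_A=|A|\phi$, so all cells of $\tilde\N$ are singletons. For the last claim, take a balanced partition. The set $\{a\}$ is a cell, as $b=\ee_a$. If $\{j\}$ is a cell and $i$ is a neighbor of $j$, then every $l$ in the cell of $i$ has $g_{lj}/\mu_l=g_{ij}/\mu_i\ne0$, so $l=i$. By connectivity, all cells are singletons.
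\end{proof}

In particular, with controllers $g_{ij}=\nu_{ij}\gamma_{ij}$, almost every choice of positive weights $\nu_{ij}$ gives a reduced network on every connected graph.

\section{Limitations and Practical Considerations}\label{sec.limits}
Assumption~\ref{as.type} pairs an algebraic element with a transcendental one, and for Type~B we placed the sensor at the actuator. We show that neither restriction can simply be dropped.

\subsection{Algebraic Agents with Algebraic Controllers}
Suppose that all $\phi_i$ and all $g_{ij}$ are algebraic and that $o=a$. Then the response is algebraic, and so is its inverse function. A single algebraic agent thus imitates the whole network.

Knowing the nonlinearities does not help for all weights, even if every output is measured. Take four agents, labeled $0,1,2,3$, with $\phi(y)=y+y^3$. Use linear controllers with weights $\nu_{ij}$, and actuate node $0$. Let $c=(\frac13,\frac23,1)$ and $\nu_{0i}=c_i^3$. For any $0<t<\frac{187}{486}$, let
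$$\nu_{13}=t,\qquad \nu_{12}=\tfrac{187}{243}-2t,\qquad \nu_{23}=\tfrac{297}{243}-2t .$$
The weights $\nu_{0i}$ are distinct, so these networks are reduced. Substitute $\y_0=s^3+\frac{65}{27}s$ and $\y_i=c_is$ into \eqref{eq.ss}. The equations of nodes $i=1,2,3$ become
$$\sum_{j=1}^3\nu_{ij}(c_i-c_j)=\tfrac{65}{27}c_i^3-c_i^4-c_i .$$
Both sides equal $-\frac{187}{729}$, $-\frac{110}{729}$ and $\frac{297}{729}$, respectively. The equation of node $0$ gives $\w$ as a function of $s$ and does not involve $t$. Thus all these networks have the same steady-state curve.

\subsection{A Remote Sensor in a Type B Network}
Take two linear agents and the controller $\alpha\tanh(\beta\zeta)$. If node $1$ is actuated and node $2$ is measured, then
$$\w=(\mu_1+\mu_2)\y_2+\frac{\mu_1}{\beta}\artanh\Big(\frac{\mu_2}{\alpha}\y_2\Big).$$
The response depends on the four parameters only through three combinations, so Theorem~\ref{thm.main} fails.

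\begin{rem}
We do not claim that Types~A and B are the only classes for which Theorem~\ref{thm.main} holds. Assumption~\ref{as.reg} excludes integrator agents, for which $\phi_i=0$. All our results concern exact data. We prove no noise bounds, and we give no efficient reconstruction algorithm for the case of one sensor.
\end{rem}

\section{Experiment Complexity of the Network Identification Problem}\label{sec.count}
Theorem~\ref{thm.main} uses a whole response curve. We now suppose that only the graph and its weights are unknown, and we count experiments.

\subsection{One Actuator and All Sensors}
Let $\HH\supseteq\EE$ be a set of candidate edges, which consists of all pairs if nothing is known. Let $g_{ij}=\nu_{ij}\gamma_{ij}$ on $\HH$, where the weights $\nu_{ij}\ge0$ are unknown. The functions $\phi_i$ and $\gamma_{ij}$ are known, and they satisfy the conditions of Assumptions~\ref{as.reg} and \ref{as.type}. Equation \eqref{eq.ss} reads
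\begin{align}\label{eq.lin}
\mathcal R(\y)\nu=\phi(\y)-b\w,
\end{align}
where the column of $\mathcal R(y)$ indexed by $\{i,j\}$ is $\gamma_{ij}(y_j-y_i)(\ee_i-\ee_j)$.

Stack the matrices $\mathcal R(y^{(1)}),\ldots,\mathcal R(y^{(d)})$. Let $d_\star$ be the least $d$ for which the stack has full column rank at some points $y^{(l)}\in\R^n$ arbitrarily near the origin. This number is a lower bound even if all nodes are actuated independently. Indeed, after fewer small experiments the stack has a kernel, and a positive $\nu$ can be perturbed along it without violating any equation.

\begin{thm}\label{thm.all}
In the setting above, let $b=\ee_a$ and let all outputs be measured. Then $d_\star\le n-1$. If the network is reduced, then almost every choice of $d_\star$ small inputs determines $\nu$ through \eqref{eq.lin}. If it is not reduced and $\HH$ consists of all pairs, then the steady-state curve does not determine $\nu$.
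\end{thm}
\begin{proof}
For $j\ne l$ and small $\epsilon>0$, the $j$-th row of $\mathcal R(\epsilon\ee_l)$ is zero except for the nonzero entry $\gamma_{jl}(\epsilon)$ in column $\{j,l\}$, when that column is present. Every pair has an endpoint $l\le n-1$, so $d_\star\le n-1$.

Let the network be reduced, so that $\Delta=\R^n$. Choose a minor $D(y^{(1)},\ldots,y^{(d_\star)})$ of order $|\HH|$ that is not identically zero. Suppose that it vanishes whenever all its arguments lie on the curve. As a function of each argument, it has the form in the third part of Theorem~\ref{thm.span}. Applying that part to one argument at a time gives $D=0$, a contradiction. Thus $D(\y(\w^{(1)}),\ldots,\y(\w^{(d_\star)}))$ is a nonzero analytic function, and its zeros have measure zero.

If the network is not reduced, then $\y_i=\y_j$ for some $i\ne j$. Increasing $\nu_{ij}$ does not change the curve.
\end{proof}

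For linear controllers and no prior information, $d_\star=n-1$. Indeed, $n-2$ outputs leave a nonzero vector $v$ orthogonal to them and to $\one$, and $vv^\top$ is a signed Laplacian that annihilates them. This is the worst-case bound of \cite{SZ}; see also \cite{Rin}. Algorithm~\ref{alg.one} attains it with one actuator and no linearization error. By the second part of Theorem~\ref{thm.span}, the matrix that it inverts is nonsingular with probability one.

\begin{algorithm}
\caption{Identification with One Actuator}\label{alg.one}
{\bf Input:} A reduced Type~A network with known agents, linear controllers and $b=\ee_a$, with all outputs measured.

{\bf Output:} The weighted Laplacian $L$.
\begin{algorithmic}[1]
\STATE Draw $\w^{(1)},\ldots,\w^{(n-1)}$ independently and uniformly from a small interval around the origin.
\STATE Apply each $\w^{(l)}$ and measure the steady-state $\y^{(l)}$.
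\STATE Put $\mathrm v^{(l)}=\w^{(l)}\ee_a-\phi(\y^{(l)})$.
\STATE {\bf Return} $[\,0\ \ \mathrm v^{(1)}\cdots\mathrm v^{(n-1)}]\,[\,\one\ \ \y^{(1)}\cdots\y^{(n-1)}]^{-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{One Actuator and One Sensor}
Let all agents have the same known function $\phi$, and let $g_{ij}=\nu_{ij}\gamma$ for a known odd function $\gamma$ and positive weights. Suppose that $\phi$ maps an open interval onto $\R$, that $\gamma$ is defined on $\R$, and that both are analytic with an everywhere positive derivative. We call such networks \emph{homogeneous}.

Their steady-states are globally defined. The map from $\y$ to the vector of exogenous inputs has a positive definite Jacobian on a convex set. It is proper, because at a node with the largest output $\phi(\y_i)$ is at most the input, and symmetrically at a node with the smallest output. It is therefore a diffeomorphism onto $\R^n$, and the response is analytic in $(\nu,\w)$ for all $\w\in\R$.

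\begin{thm}\label{thm.one}
Consider homogeneous networks with fixed $\phi,\gamma$ that satisfy Assumptions~\ref{as.reg} and \ref{as.type}. Let one node be actuated and one be measured, the same node for Type~B.
\begin{enumerate}
\item Fix a network and an integer $m$. For almost every choice of $m+1$ inputs, every network with at most $m$ edges that reproduces the $m+1$ measurements has the same reduced form as the fixed network.
\item Fix a graph with $m\geq1$ edges, and a deterministic, possibly adaptive, strategy that makes $m-1$ experiments. There are two reduced networks on this graph, not relabelings of each other, that give the same measurements.
\item For all but countably many inputs, one measurement determines the reduced form among all networks with rational weights.
\end{enumerate}
\end{thm}
\begin{proof}
The first part follows Sontag's counting argument \cite{Sontag}. Up to relabeling, there are finitely many candidate graphs with marked nodes. Fix one, with $m'\le m$ edges, and let $D(\nu,\w)$ be its response minus the true response. Suppose that $D(\nu,\cdot)\ne0$ vanishes at $\w^{(1)},\ldots,\w^{(m+1)}$, with multiplicities $r_1,\ldots,r_{m+1}$. Then, for all $l$,
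$$\partial_\w^{r_l-1}D(\nu,\w^{(l)})=0,\qquad \partial_\w^{r_l}D(\nu,\w^{(l)})\ne0 .$$
For fixed multiplicities, these conditions define an $m'$-dimensional manifold in the space of weights and inputs. Its projection to the input space $\R^{m+1}$ has measure zero. Outside a countable union of such projections, every consistent candidate has the true response, and Theorem~\ref{thm.main} applies.

For the second part, take a small ball $\mathcal M_0$ of weight vectors whose entries are distinct and are ordered in the same way. These networks are reduced by Corollary~\ref{cor.reduced}, and no two of them are relabelings of each other. Suppose that the first $l$ measurements are constant on a connected analytic submanifold $\mathcal M_l\subseteq\mathcal M_0$ of dimension at least $m-l$. The next input is then the same throughout $\mathcal M_l$. The next measurement is either constant on $\mathcal M_l$ or has a point with nonzero differential. In the latter case, a level set near that point has codimension one. This defines $\mathcal M_{l+1}$, and $\mathcal M_{m-1}$ has positive dimension.

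For the third part, there are countably many responses, and two distinct analytic functions agree at no more than countably many points.
\end{proof}

\section{Examples}\label{sec.examples}
\subsection{Neural Networks}
Consider the neurons $\dot x_i=-x_i/\tau_i+u_i$, $y_i=\tanh(c_ix_i)$, with $c_i,\tau_i>0$. Their inverse characteristics are $\phi_i(y)=\artanh(y)/(c_i\tau_i)$. Couple them by polynomial controllers of unknown degrees that vanish at the origin and have positive slopes there. This is a Type~A network. If it is reduced, then the response between any two neurons determines it among all reduced Type~A networks. The response thus yields the number of neurons, the graph, each product $c_i\tau_i$ and each polynomial.

For identical neurons with unit linear couplings, the answer is combinatorial. A path actuated at an endpoint is reduced, so no other network of these neurons has its response. At the other extreme, suppose that the actuated neuron is adjacent to all others. The remaining neurons then form one cell. The response reveals how many they are, and nothing about the edges between them.

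\subsection{Pinned Phase Oscillators}
Consider the oscillators
$$\dot\theta_i=-\mu_i\theta_i+\sum_j\nu_{ij}\sin(\theta_j-\theta_i)+b_iw,$$
with $\mu_i>0$, symmetric nonnegative weights and $b=\ee_a$. This is a Type~B network, and it remains so if each sine is replaced by an odd trigonometric polynomial with positive slope at the origin. If it is reduced, then the phase of oscillator $a$ under small constant torques determines it among all reduced Type~B networks. This includes the graph, every $\mu_i$ and every coupling function. The linearized model at the same node would provide a single stiffness.

\section{Conclusion}
For two classes of connected nonlinear diffusively-coupled networks, we determined exactly what the steady-states of one node reveal. They determine the reduced form of the network, including its agents and controllers, and nothing more. The result holds for all parameter values and all network sizes, with the sensor at the actuated node in the second class. For reduced networks with known nonlinearities and all outputs measured, one actuator needs no more experiments than full actuation. Error bounds for noisy data and efficient reconstruction from one sensor remain open.

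\appendices
\section{Proof of Lemma \ref{lem.alg}}\label{app.alg}
\begin{proof}
Let $P(x,T)\ne0$ be a polynomial with $P(x,h(x))=0$. Choose a multi-index $\beta$ of least order for which $(\partial_x^\beta P)(\tau,T)$ is a nonzero polynomial in $T$. One exists, since some derivative of some coefficient of $P$ is a nonzero constant. Apply $\partial_x^\beta$ to the identity $P(x,h(x))=0$ and substitute $x=\tau$. Every term except $(\partial_x^\beta P)(\tau,h\circ\tau)$ has a factor $(\partial_T^l\partial_x^{\beta'}P)(\tau,h\circ\tau)$ with $|\beta'|<|\beta|$, and this factor is zero. Thus $h\circ\tau$ is a root of a nonzero polynomial over $\C(\tau)$.

For the second part, suppose that $h\ne0$. Analytic germs form an integral domain, so we can divide $P$ by a power of $T$ and assume that $P(x,0)\ne0$. If $h\circ\tau=0$, then $P(\tau,0)=0$, which contradicts algebraic independence.
\end{proof}

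\section{Proof of Theorem \ref{thm.span} for Type A}\label{app.A}
We start with a lemma that separates shifted logarithmic germs. Separating functions by their complex singularities is a familiar device in neural network identifiability \cite{Fefferman}.

\begin{lem}\label{lem.sep}
Let $\Phi_1,\ldots,\Phi_N$ be logarithmic, and let $\eta_1,\ldots,\eta_N$ be pairwise distinct analytic germs that vanish at the origin. If $\sum_l\Phi_l(\eta_l(\w)+t)=0$ for all small $\w$ and $t$, then every $\Phi_l$ is zero.
\end{lem}
\begin{proof}
Each $\psi_l=\Phi_l'$ is a linear combination of terms $h'/h$ with $h$ algebraic. It is therefore algebraic, and by Puiseux expansion all its branches tend to zero at infinity. Let $S\subset\C$ be the finite set of points over which some branch of some $\psi_l$ is ramified or has a pole. The differences $\eta_l-\eta_j$, $l\neq j$, are not constant. We can thus fix a small $\w$ for which the sets $S-\eta_l(\w)$ are pairwise disjoint.

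The poles and branch points of the algebraic function $t\mapsto\psi_l(\eta_l(\w)+t)$ lie in $S-\eta_l(\w)$. This function also equals $-\sum_{j\ne l}\psi_j(\eta_j(\w)+t)$, so they lie in the union of the other sets as well. Hence it has no finite pole or branch point, and it is a polynomial. As it tends to zero at infinity, $\psi_l=0$. Since $\Phi_l(0)=0$, we get $\Phi_l=0$.
\end{proof}

We can now prove the theorem for Type~A.
\begin{proof}
Let $N$ be the number of cells of $\PP_\star$, and let $K$ be the field generated over $\C$ by the germs $\w,\y_1(\w),\ldots,\y_n(\w)$. Then $\trdeg K\le N+1$. Define the algebraic germs
$$V_i(y,w)=\sum_jg_{ij}(y_j-y_i)+b_iw$$
on $\C^{n+1}$. Here ``the curve'' means $\w\mapsto(\y(\w),\w)$, and along it $\phi_i(y_i)=V_i(y,w)$.

\emph{Step 1: A lower bound on $\trdeg K$.}
Write $\phi_i(y_i)=\sum_l\lambda_{il}\ell_{il}(y)$, where $\ell_{il}(y)=\log a_{il}(y_i)$. Among the $\ell_{il}$, choose $\ell_1,\ldots,\ell_r$ whose restrictions $\xi_1,\ldots,\xi_r$ to the curve form a $\Q$-basis of the $\Q$-span of all the restrictions. We have $r\ge1$, because $\phi_i(\y_i(\w))$ is not constant. Along the curve,
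\begin{align}\label{eq.rat}
\ell_{il}=\sum_{s=1}^rq_{ils}\ell_s
\end{align}
for some rational numbers $q_{ils}$. Put $\alpha_{is}=\sum_l\lambda_{il}q_{ils}$, and let $\rho$ be the rank of the complex $n\times r$ matrix $\alpha$. Then
\begin{align}\label{eq.alpha}
\sum_s\alpha_{is}\xi_s=V_i(\y(\w),\w),\qquad i\in\V .
\end{align}
By Lemma~\ref{lem.alg}, the right-hand sides of \eqref{eq.alpha} and the germs $e^{\xi_s}$ are algebraic over $K$. Hence adjoining all $\xi_s$ and $e^{\xi_s}$ to $K$ raises its transcendence degree by at most $r-\rho$. Theorem~\ref{thm.ax} gives
\begin{align}\label{eq.lower}
\trdeg K\ge\rho+1 .
\end{align}

\emph{Step 2: Relations persist on a larger set.}
Let $R=\{c\in\C^n:c^\top\alpha=0\}$, which has dimension $n-\rho$. Near the origin, define
$$Z=\{(y,w):c\cdot V(y,w)=0\text{ for all }c\in R\}.$$
By \eqref{eq.alpha}, the set $Z$ contains the curve. The differential of $c\cdot V$ at the origin is $(-c^\top L,\ c\cdot b)$. It vanishes only for $c=0$, since $\ker L$ is spanned by $\one$ and $\one\cdot b>0$. Thus $Z$ is a manifold of dimension $\rho+1$. On it, all coordinates are algebraic germs in some $\rho+1$ of the coordinates, which we denote by $\tau$.

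By the first part of Lemma~\ref{lem.alg}, the field $K$ is algebraic over the field generated by the restrictions of $\tau$ to the curve. By \eqref{eq.lower}, these restrictions are algebraically independent. The second part of Lemma~\ref{lem.alg} now shows that every algebraic germ that vanishes on the curve vanishes on $Z$.

Apply this to $\exp(\ell_{il}-\sum_sq_{ils}\ell_s)-1$. This germ is algebraic, because the $q_{ils}$ are rational. We conclude that \eqref{eq.rat} holds on $Z$. Therefore $\phi_i(y_i)=\sum_s\alpha_{is}\ell_s(y)$ on $Z$, and
\begin{align}\label{eq.onZ}
\sum_ic_i\phi_i(y_i)=0\quad\text{on }Z,\text{ for all }c\in R .
\end{align}

\emph{Step 3: Shifting the outputs.}
The function $V$ depends on $y$ only through differences. Hence $(\y(\w)+t\one,\w)\in Z$ for all small $\w$ and $t$. Substitute this point into \eqref{eq.onZ} and group the terms by cells. Lemma~\ref{lem.sep} yields
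\begin{align}\label{eq.cell}
\sum_{i\in A}c_i\phi_i=0\quad\text{for all }c\in R,\ A\in\PP_\star .
\end{align}
Differentiating at the origin shows that $R$ is contained in
$$R_0=\Big\{c:\sum_{i\in A}c_i\mu_i=0\text{ for all }A\in\PP_\star\Big\},$$
which has dimension $n-N$. Thus $\rho\ge N$, and
$$N+1\ge\trdeg K\ge\rho+1\ge N+1 .$$
It follows that $R=R_0$, and that $\w$ and the $N$ distinct coordinates of $\y(\w)$ are algebraically independent. This gives the second part of the theorem. By Lemma~\ref{lem.alg}, every algebraic germ that vanishes on the curve vanishes on $\Delta\times\C$ near the origin, which gives the third part.

\emph{Step 4: The partition is balanced.}
Let $i$ and $j$ lie in the same cell $A$. Then $\ee_i/\mu_i-\ee_j/\mu_j\in R_0=R$. By \eqref{eq.cell}, we have $\phi_i/\mu_i=\phi_j/\mu_j$. The algebraic germ $V_i/\mu_i-V_j/\mu_j$ vanishes on the curve, and hence on $\Delta\times\C$. Evaluating it at $(0,w)$ gives $b_i/\mu_i=b_j/\mu_j$. Evaluating it at $(t\one_B,0)$ for a cell $B\ne A$ gives $g_{iB}(t)/\mu_i=g_{jB}(t)/\mu_j$.
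\end{proof}

\section{Proof of Theorem \ref{thm.span} for Type B}\label{app.B}
We first note that an exponential germ $g(s)$ cannot be a nonconstant polynomial. Let $\lambda_1,\ldots,\lambda_r$ be a $\Q$-basis of the $\Q$-span of its frequencies. By Lemma~\ref{lem.alg}, the germ $g$ is algebraic over $\C(e^{\lambda_1s},\ldots,e^{\lambda_rs})$. By Theorem~\ref{thm.ax}, the germs $s,e^{\lambda_1s},\ldots,e^{\lambda_rs}$ are algebraically independent. A nonconstant polynomial in $s$ is therefore transcendental over that field.

\begin{proof}
Put $U_i(y)=\mu_i^{-1}\sum_jg_{ij}(y_j-y_i)$ and $\beta_i=b_i/\mu_i$. Equation \eqref{eq.ss} becomes
\begin{align}\label{eq.fixed}
\y(\w)=U(\y(\w))+\beta\w .
\end{align}
Let $Y$ be the complex span of the curve. It is contained in $\Delta$, which we regard here as a complex space.

\emph{Step 1: The space $Y$ is invariant.}
Let $\Lambda$ be a finite set that contains $1$ and all frequencies appearing in the controllers and in the given function $D$. Consider the linear forms $y\mapsto\lambda y_i$ on $Y$, for $\lambda\in\Lambda$ and $i\in\V$. Let $\ell_1,\ldots,\ell_r$ be a $\Q$-basis of their $\Q$-span. A linear form vanishes on $Y$ exactly when it vanishes on the curve. Thus the germs $\xi_s=\ell_s(\y(\w))$ are linearly independent over $\Q$.

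On $Y$, each $e^{\lambda y_i}$ is a monomial with rational exponents in the quantities $e^{\ell_s(y)}$. Writing $e^{\ell(y)}$ for the vector of these quantities, we obtain
\begin{align}\label{eq.H}
U(y)=H(e^{\ell(y)}),\qquad D(y)=H_0(e^{\ell(y)})
\end{align}
for small $y\in Y$, where $H_0$ and the components of $H$ are algebraic germs at $(1,\ldots,1)$.

By \eqref{eq.fixed}, \eqref{eq.H} and Lemma~\ref{lem.alg}, all $\y_i$, and hence all $\xi_s$, are algebraic over $\C(\w,e^{\xi_1},\ldots,e^{\xi_r})$. Theorem~\ref{thm.ax} forces these $r+1$ generators to be algebraically independent.

Let $c$ be any vector with $c\cdot y=0$ on $Y$. By \eqref{eq.fixed}, the algebraic germ $c\cdot H(z)+(c\cdot\beta)w$ vanishes when $z_s=e^{\xi_s}$ and $w=\w$. By Lemma~\ref{lem.alg}, it vanishes identically. As $c$ was arbitrary,
\begin{align}\label{eq.inv}
\beta\in Y,\qquad U(y)\in Y\ \text{ for all small }y\in Y .
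\end{align}
In the same way, if $D$ vanishes on the curve then $H_0=0$, so $D$ vanishes on $Y$ near the origin.

\emph{Step 2: Propagation along the edges.}
The vector $\beta\in Y$ is constant on cells, nonzero, and supported in one cell. Hence $\one_A\in Y$ for that cell $A$.

Now let $A$ be any cell with $\one_A\in Y$. Fix $y^*\in Y$ whose values $y^*_B$ on different cells $B$ are distinct, e.g., a suitable point of the curve. For small $s$ and $t$, the vector
$$\frac{\partial}{\partial t}\,U\big(sy^*+(t-sy_A^*)\one_A\big)$$
belongs to $Y$, by \eqref{eq.inv}. Its entry at a node $i$ of a cell $B\ne A$ is $\mu_i^{-1}g_{iA}'(t-sy_B^*)$. Since $Y\subseteq\Delta$, the function
\begin{align}\label{eq.balB}
\psi_B=\mu_i^{-1}g_{iA}'
\end{align}
does not depend on $i\in B$. Subtracting a multiple of $\one_A$, we get
$$\sum_{B\ne A}\psi_B(t-sy_B^*)\,\one_B\in Y .$$

We isolate one term by the usual method for ridge functions \cite{Diaconis}. Let $N$ be the number of cells, fix $B\neq A$, and apply the operator $\prod_{C\ne A,B}(\partial_s+y_C^*\partial_t)$. It annihilates every term except that of $B$, leaving
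$$\Big(\prod_{C\ne A,B}(y_C^*-y_B^*)\Big)\,\psi_B^{(N-2)}(t-sy_B^*)\,\one_B\in Y .$$
Suppose that an edge joins $A$ to a node $i\in B$. Then $g_{iA}$ is exponential and has a positive slope at the origin, so it is not a polynomial. Thus $\psi_B^{(N-2)}\ne0$, and $\one_B\in Y$.

By connectivity, $Y$ contains the indicator vector of every cell, so $Y=\Delta$. This gives the second part of the theorem and, with Step~1, the third part.

Finally, \eqref{eq.balB} now holds for every pair of distinct cells $A$ and $B$. Since $g_{iA}(0)=0$, the function $g_{iA}/\mu_i$ does not depend on $i\in B$. Moreover, $\beta\in\Delta$, and $\phi_i/\mu_i$ is the identity for every $i$. Hence $\PP_\star$ is balanced.
\end{proof}

\end{document}
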